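# An Exact Consistency Criterion and Sharp Lower Bounds for Density Surrogates Using Power and Generalized Logarithmic Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian filter of Wu and Lindquist replaces its prior density $\rho$ by a surrogate with the same first $2n$ power moments and the same first $2n$ generalized logarithmic moments $\int x^k\theta\log\rho\,dx$. We determine the limits of this step. Let the reference density $\theta$ be fixed, positive and exponentially decaying, and let all moments of both kinds be finite. We prove that all sequences of surrogates converge to $\rho$ in total variation if and only if at least one of the measures $\rho\,dx$ and $\theta(1+|\log\rho|)\,dx$ is determined by its power moments. If neither is, we construct other densities sharing every moment of both kinds with $\rho$, and show that the rational surrogates stay away from $\rho$. Thus the two families together identify only those densities that one of them identifies alone. For a standard Gaussian $\theta$, we also consider classes of densities with $s$ derivatives, tails bounded by $C\exp(-c|x|^\alpha)$ and a pointwise lower bound. Their minimax error has exact order $n^{-s(1-1/\max\{\alpha,2\})}$, and one family again attains it alone. On these classes the logarithmic moments improve the rate of the power moments precisely when $\alpha<2$.

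## 1 Introduction

In this paper, we study the accuracy available to a Bayesian filter that retains only the power moments and the generalized logarithmic moments of its prior density. The Bayes recursion [3] alternates between multiplication by a likelihood and convolution with the system noise. For linear Gaussian models it closes on two moments [4]. For most other models, the convolution must be replaced at each step by a density with finitely many parameters.

Wu and Lindquist [2] chose a density with the same first $2n$ power moments as the prior $\rho$. In [1] they added the numbers $\int x^k\theta\log\rho\,dx$, $1\le k\le 2n$, where $\theta$ is a reference density. They proposed to match both families by a function $\theta P/Q$ with polynomials $P$ and $Q$. Theorem 2.2 of [1] states that the moments of this filter are asymptotically unbiased whenever all moments of both kinds are finite, and simulations show a gain over the power moments alone. Two questions follow. For which priors can such a scheme be consistent, and by how much can the second family improve the rate?

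On the unit circle, the corresponding data are covariances and cepstral coefficients. Byrnes, Enqvist and Lindquist [5] proved that they are coordinates for rational spectra of fixed order, and the associated convex problem is treated in [6]. Karlsson and Georgiou [7] measured the uncertainty left by finitely many covariances. On the circle, however, the full covariance sequence always determines the spectrum. On the line, uniqueness can fail, and for power moments this is the subject of a classical theory [8, 9, 10]. Rates for power moments are dual to weighted polynomial approximation [11], and sharp rates for Gaussian mixtures were recently found in [12]. Labouriau [13] restores uniqueness by using the moments of $\rho$ times a Gaussian. All these data on the line are linear in $\rho$. We know of no earlier uniqueness criterion or minimax lower bound for the nonlinear joint problem of [1].

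Our first result is such a criterion. For a fixed, positive, exponentially decaying $\theta$ and a prior with all moments finite, consistency holds exactly when one of two classical moment problems is determinate. The main difficulty is necessity, since a second density must satisfy infinitely many linear and nonlinear equations at once. It follows in particular that Theorem 2.2 of [1] needs an additional hypothesis.

Our second result is the minimax rate on smoothness classes, for a standard Gaussian $\theta$. On these classes the logarithmic moments give a real gain when the tails may be heavier than Gaussian, but the two families together never have a better rate than the better one alone.

Section 2 states the results. Section 3 proves that the criterion is sufficient, and Section 4 proves that it is necessary. Section 5 gives the lower bounds on the rate. Section 6 contains three examples, including a pair of almost mutually singular priors with identical moments. The matching upper bounds and one technical lemma are proved in the appendices.

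## 2 Density surrogates and the limits of their accuracy

Consider the system of [1],
$$
x_{t+1}=f_tx_t+\eta_t,\qquad y_t=h_tx_t+\epsilon_t,
$$
with independent noises that have densities. Given the observations $\mathcal Y_t$ up to time $t$, the prior density $\rho$ of $x_{t+1}$ is the convolution of the conditional law of $f_tx_t$ with $\rho_{\eta_t}$. Every density is the prior of some system, as the choice $f_t=0$ shows.

We study the replacement of $\rho$ at one time update, with exact moments. Our lower bounds therefore apply already at the first step of any filter that computes its estimate of the prior from these moments.

Throughout, $\theta$ is a probability density, independent of $n$, with
$$
0<\theta(x)\le Ae^{-a|x|},\qquad x\in\mathbb R, \tag{1}
$$
for some $A,a>0$. Integrals are over $\mathbb R$, and we identify a density with its measure. Put
$$
\sigma_k(\rho)=\int x^k\rho,\qquad \xi_k(\rho)=\int x^k\theta\log\rho .
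$$
Let $\mathcal P_\infty$ be the set of probability densities for which these integrals converge absolutely for all $k\ge0$. We write $d_{TV}(\rho,r)=\frac12\|\rho-r\|_1$, and $\log_\pm$ for the positive and negative parts of the logarithm. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $\rho\in\mathcal P_\infty$.

- As in [1], an *order-$2n$ surrogate* of $\rho$ is a probability density whose $\sigma_k$ and $\xi_k$ exist and equal those of $\rho$ for $1\le k\le2n$.
- Such a surrogate is *rational* if it equals $\theta P/Q$ with nonnegative polynomials $P,Q$ of degree at most $2n$.
- A *twin* of $\rho$ is a density in $\mathcal P_\infty$, different from $\rho$, with the same $\sigma_k$ and $\xi_k$ for all $k\ge0$.

A positive measure with finite moments is *determinate* if no other positive measure on $\mathbb R$ has the same power moments. Associate with $\rho$ the measure
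$$
\nu_\rho=\theta\,(1+|\log\rho|).
$$

**Theorem 2.2.** *Assume (1) and let $\rho\in\mathcal P_\infty$.*

*(i) If $\rho$ or $\nu_\rho$ is determinate, then every sequence $\rho_n$ of order-$2n$ surrogates converges to $\rho$ in total variation.*

*(ii) If both are indeterminate, then $\rho$ has twins arbitrarily close to it in total variation. Moreover, some neighborhood of $\rho$ in the topology of weak convergence contains no rational surrogate of any order.*

A twin is a surrogate of every order, so the condition in (i) is necessary and sufficient. The proof also gives the following.

**Corollary 2.3.** *Assume (1). If the two families $(\sigma_k)_{k\ge1}$ and $(\xi_k)_{k\ge1}$ together determine $\rho$ within $\mathcal P_\infty$, then one of them alone does.*

*Remark.* Theorem 2.2 allows $\theta$ to be chosen from the power moments of $\rho$, as recommended in [1], because twins share those moments. We neither assume nor prove that rational surrogates exist. The statements apply to them whenever they do.

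We turn to rates. Let $s\ge1$ be an integer, let $\alpha>0$ and $L\ge1$, and put $p=\max\{\alpha,2\}$. Let $\mathcal F$ be the class of probability densities with $\sqrt\rho\in C^s$ and
$$
|(\sqrt\rho)^{(j)}(x)|\le Le^{-|x|^\alpha/L}\quad(0\le j\le s),\qquad \rho(x)\ge e^{-L(1+|x|^p)} .
$$
Define
$$
E_n=\inf_{\hat\rho}\ \sup_{\rho\in\mathcal F}\ d_{TV}(\hat\rho,\rho),
$$
where $\hat\rho$ ranges over all density-valued functions of $(\sigma_k(\rho),\xi_k(\rho))_{1\le k\le2n}$. Define $E_n^\sigma$ and $E_n^\xi$ in the same way, using only the power moments or only the logarithmic moments.

**Theorem 2.4.** *Let $\theta$ be the standard Gaussian density. There is $L_0(s,\alpha)$ such that the following holds for $L\ge L_0$ and all $n\ge1$, with constants independent of $n$.*

*(i) We have*
$$
c\,n^{-s(1-1/p)}\le E_n\le\min\{E_n^\sigma,E_n^\xi\}\le C\,n^{-s(1-1/p)} .
$$
*The last bound holds for $E_n^\xi$ if $\alpha\le2$, and for $E_n^\sigma$ if $\alpha\ge2$.*

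*(ii) If $\alpha<2$, then $E_n^\sigma\ge c_q\,n^{-s(1-1/q)}$ for every $q\in(1,2)$ with $q\ge\alpha$.*

Thus $E_n/E_n^\sigma\to0$ exactly when $\alpha<2$. For exponential tails, such as those of the logistic mixture simulated in [1], $E_n^\sigma$ decays more slowly than every power of $n$, while $E_n$ has order $n^{-s/2}$. These are worst-case statements. They do not exclude an additional gain for a particular density.

## 3 Consistency in the determinate case

The measures in this section and the next are positive and have finite moments. We call $\tau$ *light* if $\int e^{b|x|}d\tau<\infty$ for some $b>0$. Light measures are determinate. We use three further classical results [8, 9], in which $S$ denotes a complex polynomial.

**(H) Hamburger.** A real linear functional on polynomials that is nonnegative on nonnegative polynomials is integration against a measure. Every polynomial that is nonnegative on $\mathbb R$ has the form $|S|^2$.

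**(R) M. Riesz.** A measure $\mu$ is indeterminate if and only if $|S(i)|^2\le C\int|S|^2d\mu$ for all $S$. In that case, for every $\delta>0$,
$$
|S(z)|^2\le C_\delta e^{\delta|z|}\int|S|^2d\mu,\qquad z\in\mathbb C. \tag{2}
$$
In particular, a measure dominating an indeterminate measure is indeterminate. Also, by Montel's theorem, a sequence of polynomials bounded in $L^2(\mu)$ has a subsequence converging locally uniformly to an entire function.

**(N) Nevanlinna** (see [14] for this form). If $\mu$ is indeterminate, there are real entire functions $B$ and $D\not\equiv0$, of minimal exponential type and without common zeros, such that for every $\gamma>0$ the function
$$
g_\gamma=\frac{\mu(\mathbb R)}{\pi}\,\frac{\gamma}{D^2+\gamma^2B^2}
$$
has the same moments as $\mu$. We call $g_\gamma$ a *Nevanlinna density* of $\mu$. It satisfies
$$
g_\gamma(x)\ge c_{\gamma,\delta}\,e^{-\delta|x|}\ \text{ for every }\delta>0,\qquad g_\gamma\to0\ \text{ a.e. as }\gamma\to0. \tag{3}
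$$

The next lemma is a special case of results of Berg and Durán [15] and Yuditskii [16]. We include a short proof.

**Lemma 3.1.** *Let $\nu\ne0$ be absolutely continuous and determinate, and let $\tau$ be light. Then every measure dominated by $(1+x^2)\nu+\tau$ is determinate.*

*Proof.* Put $\nu'=(1+x^2)\nu$. By (R), it suffices to show that $\mu=\nu'+\tau$ is determinate. Suppose that it is not.

We claim that $\int|U|^2d\mu\le C\int|U|^2d\nu'$ for all polynomials $U$. Otherwise there are $U_j$ with $\int|U_j|^2d\mu=1$ and $\int|U_j|^2d\nu'\to0$. A subsequence converges to an entire function $U$. By (2) and dominated convergence, $\int|U|^2d\tau=1$. By Fatou's lemma, $U$ vanishes $\nu$-a.e., hence identically. This contradiction proves the claim.

Since $\nu$ is determinate, there are $S_j$ with $S_j(i)=1$ and $\int|S_j|^2d\nu\to0$. The polynomials $(S_j-1)/(x-i)$ are bounded in $L^2(\nu')$, hence in $L^2(\mu)$. A subsequence of $S_j$ therefore converges to an entire function that equals $1$ at $i$ and vanishes $\nu$-a.e. This is impossible. ∎

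For $G\ge0$ and $r>0$, we use the divergence
$$
\mathbb{KL}(G\|r)=\int\Big(G\log\frac Gr-G+r\Big)\ \ge\ \|\sqrt G-\sqrt r\|_2^2. \tag{4}
$$
For probability densities, $d_{TV}(\rho,r)\le\|\sqrt\rho-\sqrt r\|_2$.

The Kullback–Leibler divergence of probability measures is weakly lower semicontinuous [17]. Hence $\xi_0$ and $\xi_2$ are weakly upper semicontinuous functions of the density. Here we use that $\theta$ and $x^2\theta$ have finite entropy, by (1).

*Proof of Theorem 2.2(i).* Put $W=x^2\theta$.

*Case 1: $\rho$ is determinate.* Convergence of the power moments implies that $\rho_n\to\rho$ weakly. We strengthen this by strict concavity, as is done for entropy estimates in [18]. The densities $(\rho_n+\rho)/2$ also converge weakly to $\rho$, and $\xi_2(\rho_n)=\xi_2(\rho)$. Therefore
$$
\limsup_n\int W\log\frac{\rho_n+\rho}{2\sqrt{\rho_n\rho}}=\limsup_n\,\xi_2\Big(\frac{\rho_n+\rho}2\Big)-\xi_2(\rho)\le0 .
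$$
The integrand equals $W\log\cosh\big(\frac12\log(\rho_n/\rho)\big)\ge0$. So every subsequence has a further subsequence converging to $\rho$ a.e., and Scheffé's lemma gives convergence in total variation.

*Case 2: $\nu_\rho$ is determinate.* Define the positive measures
$$
\mu_n=W(\rho_n-\log\rho_n),\qquad\tau_n=W\rho_n,
$$
and define $\mu_*,\tau_*$ in the same way from $\rho$. By (1), the integrals $\int e^{a|x|/2}d\tau_n$ are bounded. Also
$$
\int x^k\,d(\tau_n-\mu_n)=\xi_{k+2}(\rho),\qquad 0\le k\le2n-2 .
$$
Every subsequence thus has a further subsequence along which $\mu_n\to\mu$ and $\tau_n\to\tau$ weakly, with convergence of all moments. The limit $\tau$ is light.

The measures $\mu+\tau_*$ and $\mu_*+\tau$ have the same moments. The second is dominated by $x^2\nu_\rho+\tau_*+\tau$, so they are equal by Lemma 3.1. Consequently, along the full sequence,
$$
\int\varphi W\log\rho_n\to\int\varphi W\log\rho
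$$
for every continuous $\varphi\ge0$ with compact support. This says that $\mathbb{KL}(\varphi W\|\rho_n)\to\mathbb{KL}(\varphi W\|\rho)$. By (4),
$$
\limsup_n\|\sqrt{\rho_n}-\sqrt\rho\|_2\le2\,\mathbb{KL}(\varphi W\|\rho)^{1/2}.
$$

It remains to make the right side small. For $\varphi_M=\min\{\rho/W,M\}\mathbf 1_{[-M,M]}$ we have
$$
\mathbb{KL}(\varphi_MW\|\rho)\le\int(\rho-\varphi_MW)\to0\qquad(M\to\infty).
$$
Each $\varphi_M$ is an a.e. limit of continuous functions with values in $[0,M]$ and support in $[-M-1,M+1]$. Their divergences converge by dominated convergence. ∎

Case 2 did not use the power moments. Hence the logarithmic moments alone determine $\rho$ when $\nu_\rho$ is determinate, and Corollary 2.3 will follow from Theorem 2.2(ii).

## 4 The construction of twins

In this section, $\rho\in\mathcal P_\infty$ and both $\rho$ and $\nu_\rho$ are indeterminate.

We first relax the logarithmic equations to an inequality and find a strict solution. We then correct the two families in turn. Each correction uses a Nevanlinna density concentrated near a discrete set, so that it barely disturbs the other family. The scheme follows the general pattern of convex integration, in particular the staircase constructions of [19].

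**Definition 4.1.** A density $r\in\mathcal P_\infty$ is *admissible* if it has the same power moments as $\rho$, and the functional
$$
\Lambda_r(P)=\int P\theta\log\frac r\rho
$$
satisfies $\Lambda_r(|S|^2)\ge c|S(i)|^2$ for some $c>0$ and all polynomials $S$.

By (H) and (R), the inequality says that $\Lambda_r$ is integration against an indeterminate measure. In particular, $r\ne\rho$.

**Lemma 4.2.** *Let $g$ be a Nevanlinna density of $\rho$. Then $r_\varepsilon=(\rho+\varepsilon g)/(1+\varepsilon)$ is admissible for all small $\varepsilon>0$.*

*Proof.* The density $r_\varepsilon$ has the power moments of $\rho$. It lies in $\mathcal P_\infty$ because $\log\rho-\log(1+\varepsilon)\le\log r_\varepsilon\le r_\varepsilon$. Put
$$
m_\varepsilon=\varepsilon^{-1}\theta\log(1+\varepsilon g/\rho).
$$
These functions have finite moments and increase to $\theta g/\rho$ as $\varepsilon\downarrow0$. We have
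$$
\nu_\rho\le m_1+\theta(1+\rho+\log_-g),
$$
and the last term is light by (1) and (3). By Lemma 3.1, $m_1$ is indeterminate.

We claim that, for all small $\varepsilon$,
$$
\int|S|^2m_\varepsilon\ge2\int|S|^2\theta\quad\text{for every }S. \tag{5}
$$
Otherwise there are $\varepsilon_j\downarrow0$, $\varepsilon_j\le1$, and polynomials $S_j$ with $\int|S_j|^2\theta=1$ and $\int|S_j|^2m_{\varepsilon_j}<2$. Applying (2) to $m_1$ gives $|S_j(z)|^2\le Ce^{a|z|/2}$. A subsequence converges to an entire function $F$ of exponential type. Dominated convergence gives $\int|F|^2\theta=1$, so $F\not\equiv0$. By Fatou's lemma, $X=|F|^2\theta g/\rho$ is integrable. Solving for $1/\rho$ yields
$$
\theta\log_-\rho\le\theta X+\theta\log_-\theta+\theta\log_-g+2\theta\log_-|F|. \tag{6}
$$
The first three terms on the right are light, since $\theta\log_-\theta\le2\sqrt\theta$.

For the fourth term, let $R\ge1$. By Jensen's formula, $F$ has $O(R)$ zeros $z_l$ in $|z|<2R$, and the mean of $\log_-|F|$ on $|z|=2R$ is $O(R)$. The Poisson–Jensen formula then gives
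$$
\log_-|F(x)|\le CR+\sum_l\log\frac{3R}{|x-z_l|},\qquad -R\le x\le R .
$$
Hence $\int_{-R}^R\log_-|F|\le CR^2$, and the fourth term is light as well. Since $\theta(1+\log_+\rho)$ is also light, (6) shows that $\nu_\rho$ is light. This contradicts its indeterminacy and proves (5).

Finally, for small $\varepsilon$,
$$
\Lambda_{r_\varepsilon}(|S|^2)=\varepsilon\int|S|^2m_\varepsilon-\log(1+\varepsilon)\int|S|^2\theta\ \ge\ \frac\varepsilon2\int|S|^2m_1\ \ge\ c|S(i)|^2 .\qquad∎
$$

For integers $j\ge0$, write $\|f\|_{(j)}=\int(1+x^2)^j|f|$. For $f\ge0$, this norm depends only on the moments of $f$.

**Lemma 4.3.** *Let $r$ be admissible, let $j\ge0$, and let $\varepsilon>0$. There are an admissible $r'$ and a function $b$ with $0<b\le\min\{r,r'\}$ a.e. such that*
$$
\int x^k\theta\log b=\xi_k(\rho)\qquad\text{for all }k\ge0, \tag{7}
$$
*and each of $\|r-b\|_{(j)}$, $\|r'-b\|_{(j)}$ and $\|\theta\log(r'/b)\|_{(j)}$ is at most $\varepsilon$.*

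*Proof.* Let $\kappa$ be a Nevanlinna density, with parameter $\gamma$, of a measure representing $\Lambda_r$. Put
$$
b=re^{-\kappa/\theta}.
$$
Then $\theta\log b=\theta\log r-\kappa$, which gives (7). By (3) and dominated convergence, $\|r-b\|_{(j)}\to0$ as $\gamma\to0$. Fix $\gamma$ so that this norm is at most $\varepsilon$.

By (1) and (3), $\kappa/\theta$ is bounded below by a positive constant, so $r-b\ge cr$. The density $r$ is indeterminate because it has the moments of $\rho$. Thus $r-b$ is indeterminate. Let $g$ be a Nevanlinna density of $r-b$, with parameter $\gamma'$, and put
$$
r'=b+g,\qquad \kappa'=\theta\log(r'/b)=\theta\log(1+g/b).
$$
Then $r'$ has the power moments of $\rho$, and $\|r'-b\|_{(j)}=\|r-b\|_{(j)}$. Moreover,
$$
0\le\kappa'\le\theta\sqrt g+\theta(1+|\log b|).
$$
In particular, $\kappa'$ has finite moments and $r'\in\mathcal P_\infty$.

As $\gamma'\to0$, the functions $\sqrt g$ are bounded in $L^2$ and tend to zero a.e. They therefore tend to zero weakly in $L^2$, so $\|\theta\sqrt g\|_{(j)}\to0$. Also $\kappa'\to0$ a.e. Dominated convergence, applied to $(\kappa'-\theta\sqrt g)_+$, now gives $\|\kappa'\|_{(j)}\to0$. Fix $\gamma'$ so that this norm is at most $\varepsilon$.

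By (7), $\Lambda_{r'}$ is integration against $\kappa'$. Finally,
$$
\kappa=\theta\log\frac gb+\theta\log\frac rg\le\kappa'+\theta(r+\log_-g).
$$
The last term is light and $\kappa$ is indeterminate. By Lemma 3.1, $\kappa'$ is indeterminate, so $r'$ is admissible. ∎

**Proposition 4.4.** *Every admissible density is a limit in total variation of twins of $\rho$.*

*Proof.* Let $r_0$ be admissible, and let $0<4\varepsilon<\|r_0-\rho\|_1$. Apply Lemma 4.3 recursively to $r_j$, with norm index $j$ and tolerance $\varepsilon_j=2^{-j}\varepsilon$. This produces $b_j$ and $r_{j+1}$ with
$$
\|r_j-b_j\|_{(j)}\le\varepsilon_j,\qquad\|r_{j+1}-r_j\|_{(j)}\le2\varepsilon_j .
$$
The functions $\theta\log(r_{j+1}/b_j)$ and $\theta\log(r_{j+1}/b_{j+1})$ are nonnegative, and by (7) they have the same moments. Both therefore have $\|\cdot\|_{(j)}$ norm at most $\varepsilon_j$. Subtracting them gives
$$
\|\theta\log b_{j+1}-\theta\log b_j\|_{(j)}\le2\varepsilon_j .
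$$

These bounds are summable. Hence $r_j$ and $b_j$ converge to one function $r_\infty$, a.e. and in every norm $\|\cdot\|_{(k)}$. The functions $\theta\log b_j$ converge in the same senses to a finite limit, which must be $\theta\log r_\infty$.

Thus $r_\infty\in\mathcal P_\infty$. It inherits the power moments of the $r_j$ and the logarithmic moments (7) of the $b_j$. Since $\|r_\infty-r_0\|_1\le4\varepsilon$, it differs from $\rho$, and so it is a twin. Now let $\varepsilon\to0$. ∎

*Proof of Theorem 2.2(ii).* The admissible densities in Lemma 4.2 converge to $\rho$ in total variation. The first assertion follows from Proposition 4.4.

For the second, fix an admissible $r$, and let $\hat\rho=\theta P/Q$ be a rational surrogate of order $2n$. Since $\log t\le t-1$,
$$
\int P\theta\log\frac r{\hat\rho}\le\int Q\,(r-\hat\rho)=0 .
$$
The logarithmic moments of $\hat\rho$ and $\rho$ agree for $1\le k\le 2n$. Therefore
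$$
\Lambda_r(P)\le\int P\theta\log\frac{\hat\rho}\rho=P(0)\big(\xi_0(\hat\rho)-\xi_0(\rho)\big).
$$
Applying (2) to a measure representing $\Lambda_r$ shows that $\Lambda_r(P)>0$ and $\Lambda_r(P)\ge cP(0)$, with $c$ independent of $P$ and $n$. It follows that $\xi_0(\hat\rho)\ge\xi_0(\rho)+c$. By upper semicontinuity, this inequality fails throughout a weak neighborhood of $\rho$. ∎

## 5 Lower bounds on the rate

If two densities in $\mathcal F$ have the same data, every reconstruction errs by at least half their distance on one of them. To build such pairs we use the function
$$
\Phi(t)=\frac t{e^t-1},\qquad\Phi(0)=1,
$$
which makes the nonlinear constraints linear. It is positive and real analytic, and
$$
\Phi(-t)-\Phi(t)=t,\qquad \frac{\Phi(-t)}{\Phi(t)}=e^t,\qquad|\log\Phi(t)|\le|t|,\qquad\Phi(t)\le1+\max\{-t,0\}. \tag{8}
$$
Given integrable functions $w>0$ and $u$ with $\int u=0$, define
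$$
\rho_\pm=\frac wZ\,\Phi\Big(\mp\frac uw\Big),\qquad Z=\int w\,\Phi\Big(\frac uw\Big). \tag{9}
$$
By (8), both are probability densities, and
$$
\rho_+-\rho_-=\frac uZ,\qquad\theta\log\frac{\rho_+}{\rho_-}=\frac{\theta u}w. \tag{10}
$$

For the rest of this section, $\theta$ is the standard Gaussian density.

**Lemma 5.1.** *Let $w=e^{-V}$, with $V$ and $u$ smooth and $\int u=0$. Suppose that, for $0\le j\le s$,*
$$
V(x)\ge c_0|x|^\alpha-C_0,\qquad|V^{(j)}(x)|\le C_0(1+|x|^p),\qquad|(u/w)^{(j)}|\le1. \tag{11}
$$
*Then $\rho_\pm\in\mathcal F$ for all $L\ge L_0$, and $d_{TV}(\rho_+,\rho_-)\ge c\|u\|_1$. Here $L_0$ and $c$ depend only on $s,\alpha,c_0,C_0$.*

*Proof.* The factors $\Phi(\mp u/w)^{1/2}$ lie between positive constants and have bounded derivatives through order $s$. The number $Z$ lies between positive constants as well. Also
$$
|(\sqrt w)^{(j)}|\le C(1+|x|^p)^se^{-c_0|x|^\alpha/2},\qquad w\ge e^{-C_0(1+|x|^p)}.
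$$
The Leibniz rule and (10) complete the proof. ∎

The perturbation $u$ comes from the next lemma, which is proved in Appendix B.

**Lemma 5.2.** *Let $q>1$ and $H\ge1$. For all large $N$ there is a real smooth function $z$, vanishing for $|x|\ge N^{1/q}/H$, such that $\|z\|_1\ge1/4$ and*
$$
\int x^kz=0\quad(0\le k<N),\qquad|z^{(j)}(x)|\le CN^{j(1-1/q)}e^{-H|x|^q}\quad(0\le j\le s).
$$
*The constant $C$ is independent of $N$.*

*Proof of the lower bounds in Theorem 2.4.* The errors are nonincreasing in $n$, so we may assume that $n$ is large.

For (i), we choose $w$ so that $\theta/w$ is a polynomial of degree $O(n)$ on the support of $u$. Replacing a weight by a polynomial is a familiar device in weighted approximation [11].

Put $T=n^{1/p}$, fix an even integer $M>\max\{p,s\}$, and define
$$
Q(x)=\prod_{\ell\ge0,\ 2^\ell\le T}\big(1+(2^{-\ell}x)^M\big)^{\lceil2^{\ell p}\rceil}.
$$
Its degree is at most $3Mn$. Fix a smooth $\omega\ge0$ that vanishes on $[-1,1]$ and equals $|x|^p$ for $|x|\ge2$. Set
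$$
V=-\log\theta+\log Q+n\,\omega(x/T).
$$
Then $\theta/w=Q$ on $[-T,T]$.

We check the conditions on $V$ in (11). All three terms of $V$ are nonnegative. For $1\le|x|\le2T$, the factor of $Q$ with the largest $2^\ell\le\min\{|x|,T\}$ gives $\log Q\ge4^{-p}(\log2)|x|^p$. For $|x|\ge2T$, the last term equals $|x|^p$. This proves the lower bound on $V$.

For the upper bounds, put $X=1+|x|$. The derivatives of orders $0$ to $s$ of $\log(1+(2^{-\ell}x)^M)$ are bounded by
$$
C(2^{-\ell}X)^M\ \text{ if }2^\ell\ge X,\qquad C\big(1+\log(2^{-\ell}X)\big)\ \text{ if }2^\ell<X .
$$
Summing with the weights $\lceil2^{\ell p}\rceil$ gives $CX^p$, since $M>p$. The other two terms of $V$ satisfy the same bound. The constants depend only on $s$ and $\alpha$.

Apply Lemma 5.2 with $q=p$ and $N=(3M+2)n+1$. Take $H$ so large, independently of $n$, that $N^{1/p}/H\le T$ and $|(e^V)^{(j)}|\le Ce^{H|x|^p}$ for $j\le s$. Then
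$$
u=\varepsilon\,n^{-s(1-1/p)}z
$$
satisfies the last condition in (11) for a small constant $\varepsilon>0$.

Both $u$ and $\theta u/w=Qu$ annihilate the polynomials of degree at most $2n$. By (10), the densities $\rho_\pm$ have the same moments of both kinds through order $2n$. By Lemma 5.1, they lie in $\mathcal F$ at distance at least $cn^{-s(1-1/p)}$. This proves the lower bound in (i).

For (ii), take $V=(1+x^2)^{\alpha/2}$, and apply Lemma 5.2 with the given $q$, with $H=2$ and $N=2n+1$. Since $q\ge\alpha$, the function $u=\varepsilon_q\,n^{-s(1-1/q)}z$ satisfies (11) for a small $\varepsilon_q>0$. The densities $\rho_\pm$ have the same power moments through order $2n$, and Lemma 5.1 gives the bound. Since $V$ does not depend on $q$, neither does $L_0$. ∎

The upper bounds in Theorem 2.4 are proved in Appendix A.

## 6 Examples

**Example 1 (almost mutually singular twins).** Let $\theta$ satisfy (1). In (9), take $w=\theta$ and
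$$
u(x)=K\operatorname{Re}\exp\big(-(1-ix)^{1/2}\big),\qquad K>0 .
$$
The exponential is analytic in the closed upper half-plane and decays there faster than every power. By Cauchy's theorem, all moments of $u$ vanish. This is the classical source of Stieltjes classes [10].

By (8), $\rho_\pm\in\mathcal P_\infty$ and $Z\le1+\frac12\|u\|_1$. By (10), the two densities are twins, and
$$
d_{TV}(\rho_+,\rho_-)\ge\frac{\|u\|_1}{2+\|u\|_1}\to1\qquad(K\to\infty).
$$
They are positive, and they are real analytic if $\theta$ is Gaussian.

Now take $f_0=0$, $h_1=1$, $\eta_0\sim\rho_\pm$ and a standard Gaussian $\epsilon_1$. The prior of $x_1$ is $\rho_\pm$. Given $y_1=y$, the posterior mean is $y+\pi_\pm'(y)/\pi_\pm(y)$, where $\pi_\pm$ is the convolution of $\rho_\pm$ with the standard Gaussian. The densities $\pi_\pm$ are distinct, positive and analytic. Hence the two posterior means agree only on a discrete set of $y$.

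Since $\rho_-$ is a surrogate of $\rho_+$ of every order, the conclusion of [1, Theorem 2.2] does not follow from finiteness of all moments. Nor can a better rule for selecting surrogates repair this, since any rule based on the moments gives the same answer for both noise laws. The proof in [1] invokes sub-Gaussian tails, which its statement does not assume.

**Example 2 (a sharp threshold).** Let $\theta$ be standard Gaussian and let $0<\alpha,\beta\le1$. Put $J(y)=\exp(y^2/2-y^\beta)$. Let the system noise have density proportional to $e^{-x^\alpha}$ for $x\ge0$, and to $e^{-J(|x|)}$ for $x<0$. Suppose that $f_t=1$ and that the current posterior is uniform on $[0,1]$.

As $x\to+\infty$, the prior $\rho$ is comparable to $e^{-x^\alpha}$. For $x\le-1$, the monotonicity of $J$ on $[1,\infty)$ gives
$$
c|x|^{-1}e^{-J(|x|+1/|x|)}\le\rho(x)\le Ce^{-J(|x|)},
$$
and $J(|x|+1/|x|)\le e^{3/2}J(|x|)$. Hence $\nu_\rho$ is comparable to $e^{-|x|^\beta}$ as $x\to-\infty$. The remaining parts of $\rho$ and $\nu_\rho$ are light.

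The weight $e^{-x^\gamma}$ on a half-line is determinate exactly when $\gamma\ge1/2$ [20]. By Lemma 3.1 and Theorem 2.2, all sequences of surrogates converge to $\rho$ if and only if
$$
\max\{\alpha,\beta\}\ge\tfrac12 .
$$

**Example 3 (noises that exclude twins).** Suppose that $\rho_{\eta_t}(x)\ge\exp(-Ce^{b|x|})$ with $0<b<a$. Choose $R$ so that $|f_tx_t|\le R$ has conditional probability at least $1/2$. Then
$$
\rho(x)\ge\tfrac12\exp\big(-Ce^{b(|x|+R)}\big),
$$
so $\nu_\rho$ is light. Theorem 2.2(i) therefore applies to every prior with finite power moments, even when those moments do not determine it.

For a Gaussian $\theta$, this covers Gaussian, Laplacian, logistic and Gumbel system noise. Failure of consistency thus requires both a heavy tail and extremely small values of the density. For these common noises, the question that remains is the rate.

## 7 Conclusions

For a fixed, positive, exponentially decaying reference density, and priors with all moments finite, consistency of the surrogates of [1] is decided by two separate Hamburger moment problems. When both are indeterminate, the full data leave infinitely many candidates for the prior. For a standard Gaussian reference, the minimax error on the classes $\mathcal F$ has order $n^{-s(1-1/\max\{\alpha,2\})}$, and no change of parametrization or optimization criterion can improve it. In both results, the two families together achieve what the better one achieves alone. The results concern one time update in one dimension. They do not cover the accumulation of errors over time, or a reference density that varies with $n$.

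## References

[1] G. Wu, A. Lindquist, A non-Gaussian Bayesian filter using power and generalized logarithmic moments, arXiv:2211.13383.

[2] G. Wu, A. Lindquist, Non-Gaussian Bayesian filtering by density parametrization using power moments, Automatica 153 (2023); arXiv:2207.08519.

[3] Y. C. Ho, R. C. K. Lee, A Bayesian approach to problems in stochastic estimation and control, IEEE Trans. Automat. Control 9 (1964) 333–339.

[4] R. E. Kalman, A new approach to linear filtering and prediction problems, J. Basic Eng. 82 (1960) 35–45.

[5] C. I. Byrnes, P. Enqvist, A. Lindquist, Identifiability and well-posedness of shaping-filter parameterizations: a global analysis approach, SIAM J. Control Optim. 41 (2002) 23–59.

[6] A. Ringh, J. Karlsson, A. Lindquist, Multidimensional rational covariance extension with applications to spectral estimation and image compression, SIAM J. Control Optim. 54 (2016) 1950–1982.

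[7] J. Karlsson, T. T. Georgiou, Uncertainty bounds for spectral estimation, IEEE Trans. Automat. Control 58 (2013) 1659–1673.

[8] N. I. Akhiezer, The Classical Moment Problem and Some Related Questions in Analysis, Oliver and Boyd, 1965.

[9] K. Schmüdgen, The Moment Problem, Springer, 2017.

[10] J. Stoyanov, Stieltjes classes for moment-indeterminate probability distributions, J. Appl. Probab. 41A (2004) 281–294.

[11] D. S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, Surv. Approx. Theory 3 (2007) 1–105.

[12] Do Ngoc Tuan, Dao Quang Hiep, Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures, arXiv:2611.36890.

[13] R. Labouriau, Distributional statistical models: weak moments, cumulants, and a central limit theorem, arXiv:2604.20634.

[14] C. Berg, G. Valent, The Nevanlinna parametrization for some indeterminate Stieltjes moment problems associated with birth and death processes, Methods Appl. Anal. 1 (1994) 169–209.

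[15] C. Berg, A. J. Durán, The index of determinacy for measures and the $\ell^2$-norm of orthonormal polynomials, Trans. Amer. Math. Soc. 347 (1995) 2795–2811.

[16] P. Yuditskii, Analytic perturbation preserves determinacy of infinite index, Math. Scand. 86 (2000) 288–292.

[17] E. C. Posner, Random coding strategies for minimum entropy, IEEE Trans. Inform. Theory 21 (1975) 388–391.

[18] J. M. Borwein, A. S. Lewis, Convergence of best entropy estimates, SIAM J. Optim. 1 (1991) 191–205.

[19] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003) 889–909.

[20] G. D. Lin, Recent developments on the moment problem, J. Stat. Distrib. Appl. 4 (2017), article 5.

## Appendix A. Proof of the upper bounds in Theorem 2.4

A reconstruction may return any member of $\mathcal F$ that has the given data. It therefore suffices to bound the distance between two such members $\rho_1,\rho_2$.

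*Power moments, $\alpha\ge2$.* This is a standard smoothing argument. Put $d=\rho_1-\rho_2$ and $N=2n+1$. Then $\int x^kd=0$ for $k<N$, and $|d^{(j)}|\le Ce^{-2|x|^\alpha/L}$ for $j\le s$.

Let $K$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $K_\lambda(x)=\lambda K(\lambda x)$. Taylor's formula for $d$ gives
$$
\|d-K_\lambda*d\|_1\le C\lambda^{-s}.
$$
Bernstein's inequality gives $\|K_\lambda^{(N)}\|_1\le\lambda^N\|K\|_1$. Taylor's formula for $K_\lambda$ and the vanishing moments of $d$ then yield
$$
\|K_\lambda*d\|_1\le\frac{\|K_\lambda^{(N)}\|_1}{N!}\int|x|^N|d|\le\big(C\lambda N^{1/\alpha-1}\big)^N .
$$
With $\lambda=cN^{1-1/\alpha}$ and $c$ small, this is at most $2^{-N}$. Hence $\|d\|_1\le Cn^{-s(1-1/\alpha)}$.

*Logarithmic moments, $\alpha\le2$.* Label the densities so that $\xi_0(\rho_2)\ge\xi_0(\rho_1)$. For every nonnegative polynomial $P$ of degree at most $2n$,
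$$
\mathbb{KL}(P\theta\|\rho_2)-\mathbb{KL}(P\theta\|\rho_1)=P(0)\big(\xi_0(\rho_1)-\xi_0(\rho_2)\big)\le0 .
$$
By (4), $d_{TV}(\rho_1,\rho_2)\le2\,\mathbb{KL}(P\theta\|\rho_1)^{1/2}$. It remains to find $P$ with $\mathbb{KL}(P\theta\|\rho_1)\le Cn^{-s}$.

Let $e_k=\mathrm{He}_k\sqrt{\theta/k!}$ be the orthonormal Hermite functions, and let $\Pi_m$ be the projection onto the span of $e_0,\dots,e_m$. With $\mathcal D=d/dx+x/2$, we have
$$
\mathcal De_k=\sqrt k\,e_{k-1},\qquad xe_k=\sqrt{k+1}\,e_{k+1}+\sqrt k\,e_{k-1}.
$$
Put $g=\sqrt{\rho_1}$ and $c_k=\langle g,e_k\rangle$. The functions $g$, $xg$, $\mathcal D^sg$ and $\mathcal D^s(xg)$ are bounded in $L^2$ uniformly over $\mathcal F$. Therefore
$$
\sum_kk^s\big(c_k^2+\langle xg,e_k\rangle^2\big)\le C. \tag{12}
$$
By averaging, some integer $m\in[n/2,n]$ satisfies $c_m^2+c_{m+1}^2\le Cn^{-s-1}$. Put $f=\Pi_mg$. Then $f^2=P\theta$ with $P\ge0$ of degree at most $2n$, and
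$$
xf-\Pi_m(xg)=\sqrt{m+1}\,(c_me_{m+1}-c_{m+1}e_m).
$$
Together with (12), this gives
$$
\int(1+x^2)(f-g)^2\le Cn^{-s}. \tag{13}
$$

By (12) and (13), both $f$ and $f'=\mathcal Df-xf/2$ are bounded in $L^2$. Hence $\|f\|_\infty\le C$. The lower bound in the definition of $\mathcal F$ now gives $\log_+(|f|/g)\le C(1+x^2)$. Finally,
$$
t^2\log t^2-t^2+1\le C(t-1)^2(1+\log_+t),\qquad t\ge0 .
$$
Taking $t=|f|/g$, multiplying by $g^2$ and using (13), we obtain $\mathbb{KL}(P\theta\|\rho_1)\le Cn^{-s}$. ∎

## Appendix B. Proof of Lemma 5.2

Put $q'=q/(q-1)$ and fix an even integer $m\ge q'$. We first show that, for real $v$ and $y$,
$$
|1-\sin^m(v+iy)|\le\exp(C|y|^{q'}). \tag{14}
$$
For $|y|\ge1$, this follows from $|\sin(v+iy)|\le e^{|y|}$.

For $|y|\le1$, write $\sin(v+iy)=\sin v+\Delta$, where $|\Delta|\le2|y|$. Fix $\varepsilon>0$ with $(1+\varepsilon)^m\le2$, and consider two cases.

- If $|\Delta|<\varepsilon|\sin v|$, then $(1+\Delta/\sin v)^m$ lies in the closed disc of radius $1$ about $1$. So does its product with $\sin^mv\in[0,1]$. The left side of (14) is then at most $1$.
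- Otherwise $|\sin(v+iy)|\le C|y|$, and the left side is at most $1+C|y|^m$.

This proves (14).

Let $\delta>0$ be a small constant, to be fixed below. Put
$$
h=\delta N^{-1/q'},\qquad\lambda=\frac\pi{2h},\qquad\Psi(\zeta)=\big(1-\sin^m(h\zeta)\big)^N .
$$
Let $\chi$ be a smooth probability density supported in $[-1,1]$, and define $\psi$ by its Fourier transform $\hat\psi=\hat\chi\Psi$. The function $\Psi$ is a real even trigonometric polynomial with frequencies at most $mNh=m\delta N^{1/q}$. Thus $\psi$ is real and smooth, has integral $1$, and is supported in $|x|\le1+m\delta N^{1/q}$. For $\delta<1/(2mH)$ and large $N$, this is the required support.

By (14), $|\Psi(v+iy)|\le\exp(C|\delta y|^{q'})$. For $j\le s$, integration by parts gives
$$
|\widehat{\chi^{(j)}}(v+iy)|\le\frac{Ce^{|y|}}{1+v^2}.
$$
Shifting the contour in the Fourier inversion formula, we obtain
$$
|\psi^{(j)}(x)|\le C\exp\big(y-y|x|+C(\delta y)^{q'}\big),\qquad y\ge0 .
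$$
Take $y=0$ for $|x|\le2$, and $y=4H|x|^{q-1}$ otherwise. Fix $\delta$ so small that also $C(4H\delta)^{q'}\le H$. Then $|\psi^{(j)}(x)|\le Ce^{-H|x|^q}$.

Set $z(x)=\psi(x)\cos\lambda x$. Since $\lambda$ is a constant multiple of $N^{1-1/q}$, the derivative bounds follow. The function $\Psi$ vanishes to order at least $N$ at $\pm\lambda$. Hence $\hat z$ vanishes to order at least $N$ at $0$, which gives the moment conditions. Finally, $|\Psi|\le1$ on $\mathbb R$, so
$$
\|z\|_1\ge\int\psi\cos^2\lambda x\ge\tfrac12-\tfrac12|\hat\chi(2\lambda)|\ge\tfrac14
$$
for large $N$. ∎
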